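# Sharp Inequalities for Bracketed Convex Combinations in CAT(0) Spaces and a Threshold for a Parallel Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a CAT(0) space, a convex combination of three or more points depends on how it is bracketed. We determine how much of the variance term in the Hilbert space identity for such a combination survives. For nested brackets, the best factor valid for any number of points is 1/9, and it is sharp already in the hyperbolic plane. For an arbitrary bracketing, the best factor valid for all weights and spaces is comparable to the reciprocal of its Strahler number. Its minimum over bracketings of $n$ points is asymptotic to $1/(2\log_2 n)$. In $\mathbb R$-trees, 1/9 works for every bracketing. We then consider a parallel proximal point algorithm for finitely many demiclosed $k$-demicontractive mappings, with nested brackets, fixed weights and a nonempty solution set. It Δ-converges if $k\le 1/9$ and the step sizes stay in a compact subinterval of $(0,2/3)$. For each $k\in(1/9,1)$ there is an example in which it fails for all step sizes.

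**Key Words:** CAT(0) space, convex combination, variance inequality, Strahler number, proximal point algorithm, demicontractive mappings.

**Contents:** 1 Introduction · 2 Preliminaries · 3 Main Results · 4 Conclusion

## 1. Introduction

Let $(X,d)$ be a CAT(0) space, let $p_1,\dots,p_n\in X$, and let $\alpha_1,\dots,\alpha_n$ be positive weights with sum 1. An iteration that treats several mappings in one step forms a point $m=\alpha_1p_1\oplus\dots\oplus\alpha_np_n$. Its analysis calls for an estimate

$$d^2(m,r)\le\sum_i\alpha_id^2(p_i,r)-c\sum_{i<j}\alpha_i\alpha_jd^2(p_i,p_j),\qquad r\in X.\tag{1.1}$$

In a Hilbert space, (1.1) is an identity with $c=1$.

The proximal point algorithm was carried over to CAT(0) spaces by Bačák [1], and Suantai and Phuengrattana [2] coupled it with a single-valued and a multi-valued mapping. Garodia, Mahdi and Wasnik [3] recently treated three mappings of each kind by means of three-term combinations. Their proof uses (1.1) with $c=1$. (Their Lemma 2.6 is printed without the factors $\alpha_i\alpha_j$, but is applied with them.)

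No definition of $m$ makes that inequality true. For the three tips of a tripod with unit legs, equal weights and $r$ at the centre, its right side is $1-4/3<0$. Moreover, $\oplus$ is not associative, so $m$ is defined only after brackets are inserted. This raises the question studied here: *what is the best constant in (1.1), and how does it depend on the brackets?*

If $m$ is replaced by the barycenter, the variance inequality of Sturm [4] gives $c=1/2$; see [5,6] for recent extensions of that inequality. The barycenter, however, is defined by a minimization problem and generally differs from the point these algorithms compute. Nested combinations are the inductive means of Sturm [4] and of Lim and Pálfia [7]. The closest estimate we know for general brackets is the martingale inequality of Mendel and Naor [8, Lemma 2.1], which involves distances between the intermediate points of the construction. With the triangle and Cauchy–Schwarz inequalities, it gives $c=1/(2(n-1))$. We have not found the optimal constants in the literature.

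We show that nested brackets allow $c=1/9$ for all $n$, and no larger constant. For general brackets no uniform constant exists, and the loss is measured by the Strahler number. The examples showing this are two-dimensional, whereas in $\mathbb R$-trees every bracketing allows $c=1/9$.

The constant also decides whether an algorithm converges. In Hilbert spaces, parallel Mann iterations handle $k$-strict pseudocontractions for every $k<1$ [9]. Finite families of demicontractive mappings in CAT(0) spaces were studied by Chidume, Bello and Ndambomve [10]. We compare two bracketings of one Hilbert space algorithm for such families. With suitable step sizes, one works for every $k<1$, while the other works for all finite families exactly when $k\le1/9$.

## 2. Preliminaries

For $a,b\ge0$ with $a+b=1$, let $ap\oplus bq$ be the point of $[p,q]$ at distance $b\,d(p,q)$ from $p$.

**Lemma 2.1** ([11,12]). *In a CAT(0) space,*

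*(i) $d^2(ap\oplus bq,r)\le a\,d^2(p,r)+b\,d^2(q,r)-ab\,d^2(p,q)$;*

*(ii) $d(ap\oplus bq,\,ap'\oplus bq')\le a\,d(p,p')+b\,d(q,q')$.*

**Definition 1.** A *bracketing* $\tau$ is a finite rooted tree, with root $o$ and leaves $1,\dots,n$ ($n\ge2$), in which each inner vertex $v$ has two children $v',v''$. Let $w_v$ be the total weight of the leaves below $v$, and put $a_v=w_{v'}/w_v$, $b_v=w_{v''}/w_v$. Define

$$m_i=p_i,\qquad m_v=a_vm_{v'}\oplus b_vm_{v''},\qquad m=m_o=\bigoplus\nolimits_\tau\alpha_ip_i .$$

Let $c(\tau,\alpha)$ be the largest $c$ for which (1.1) holds for all points of all CAT(0) spaces, and let $c(\tau)=\inf_\alpha c(\tau,\alpha)$.

**Definition 2** (see [13]). The *Strahler number* of a leaf is 0. For an inner vertex, $s(v)=\max\{s(v'),s(v'')\}$ if these two numbers differ, and $s(v)=s(v')+1$ otherwise. We put $s(\tau)=s(o)$.

The *nested* bracketing $(\cdots((p_1\oplus p_2)\oplus p_3)\cdots)\oplus p_n$ has inner vertices $v_2,\dots,v_n$, where $v_j'=v_{j-1}$, $v_j''=j$ and $v_1=1$. Its Strahler number is 1. The *balanced* bracketing $B_s$ is the complete binary tree with $2^s$ leaves. Its Strahler number is $s$.

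**Lemma 2.2** (Berestovskii; [11, Theorem II.3.14]). *Let $(T,\theta)$ be a finite metric tree. The cone $[0,\infty)\times T$, with $\{0\}\times T$ collapsed to an apex and with*

$$d^2((R,u),(R',v))=(R-R')^2+4RR'\sin^2\frac{\min\{\theta(u,v),\pi\}}2,\tag{2.1}$$

*is a CAT(0) space.*

Closed balls in this cone are compact. The cone over a segment of length less than $\pi$ is a convex Euclidean sector.

**Lemma 2.3** ([14]). *If $a,b>0$ and $a+b=1$, then $4ab\le-a\log_2a-b\log_2b$.*

Let $E$ be a nonempty closed convex subset of a complete CAT(0) space, and let $CB(E)$ be the family of its nonempty closed bounded subsets. A bounded sequence *Δ-converges* to $q$ if $q$ is the asymptotic center of each of its subsequences. Fixed point sets are denoted by $F(\cdot)$.

**Definition 3.** A mapping $S:E\to CB(E)$ is

(i) *$k$-demicontractive relative to* $\Omega\subset E$, where $0\le k<1$, if $d^2(y,x)\le d^2(q,x)+k\,d^2(q,y)$ for all $q\in E$, $y\in Sq$ and $x\in\Omega$;

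(ii) *demiclosed* if $q\in Sq$ whenever $q_t$ Δ-converges to $q$ and $\operatorname{dist}(q_t,Sq_t)\to0$.

For single-valued $S$ and $\Omega=F(S)$, (i) is the usual notion. The mappings of [3] satisfy it with $k=0$.

**Lemma 2.4** ([1,12]). *Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $\lambda>0$. The resolvent $J_\lambda q=\arg\min_{y\in E}[f(y)+d^2(y,q)/(2\lambda)]$ is nonexpansive and demiclosed, and $F(J_\lambda)=\arg\min f$. For every minimizer $x$,*

$$d^2(J_\lambda q,x)\le d^2(q,x)-d^2(q,J_\lambda q).$$

**Lemma 2.5** ([12]). *Let $\emptyset\ne\Omega\subset E$ and $\{q_t\}\subset E$. Suppose that $d(q_t,x)$ is nonincreasing for each $x\in\Omega$, and that all Δ-limits of subsequences lie in $\Omega$. Then $\{q_t\}$ Δ-converges to a point of $\Omega$.*

## 3. Main Results

Fix $\tau$ and $\alpha$. Given numbers $\ell_v\ge0$ at the inner vertices, give the edges $vv'$ and $vv''$ the lengths $b_v\ell_v$ and $a_v\ell_v$. Let $\rho$ be the resulting path distance on $\tau$, and let $\rho_i=\rho(o,i)$. We use three quadratic forms in $\ell$:

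$$D=\sum_vw_va_vb_v\ell_v^2,\qquad W=\sum_i\alpha_i\rho_i^2,\qquad Q=\sum_{i<j}\alpha_i\alpha_j\rho(i,j)^2 .$$

The same forms for the subtree rooted at $v$, with weights $\alpha_i/w_v$, are denoted by $D_v,W_v,Q_v$. When working at one vertex, we write $a,b,\ell$ for $a_v,b_v,\ell_v$.

For points $p_i$ of a CAT(0) space, take $\ell_v=d(m_{v'},m_{v''})$. Then

$$d(m_u,m_v)\le\rho(u,v),\qquad \delta(r):=\sum_i\alpha_id^2(p_i,r)-d^2(m,r)\ge D.\tag{3.1}$$

The first inequality is the triangle inequality. The second is a case of [8, Lemma 2.1]: multiply Lemma 2.1(i) at $v$ by $w_v$ and sum. We first show that both can be made sharp at once.

**Lemma 3.1.** *Let all $\ell_v>0$ and let $\varphi_1,\dots,\varphi_n\in\mathbb R$. For all large $R$ there are a cone over a finite metric tree, with apex $r$, and points $p_i$ in it such that*

$$d^2(p_i,r)=R^2+\varphi_i,\qquad\delta(r)=D.$$

*Moreover, $d(m_u,m_v)\to\rho(u,v)$ as $R\to\infty$, for all vertices $u,v$.*

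**Proof.** Define $\varphi_v=a\varphi_{v'}+b\varphi_{v''}-ab\ell^2$ recursively, so that $\varphi_o=\sum\alpha_i\varphi_i-D$. Put $R_v=(R^2+\varphi_v)^{1/2}=R+O(1/R)$.

For large $R$ and each inner vertex $v$, there are independent vectors $P',P''\in\mathbb R^2$ of lengths $R_{v'},R_{v''}$ with $|P'-P''|=\ell$. The vector $P=aP'+bP''$ has length $R_v$. Define a metric $\theta$ on $\tau$ by giving $vv'$ and $vv''$ the lengths $\angle(P,P')$ and $\angle(P,P'')$.

In the cone over $(\tau,\theta)$, put $p_i=(R_i,i)$. The cone over the path $v'vv''$ is the sector spanned by $P'$ and $P''$. By induction, $m_v=(R_v,v)$ for every $v$, which gives the two equalities.

If $uv$ is an edge, then $d(m_u,m_v)=\rho(u,v)$, so (2.1) gives $R\,\theta(u,v)\to\rho(u,v)$. This limit extends to all pairs of vertices by addition along paths. Applying (2.1) again proves the last assertion. ∎

**Theorem 3.2.** *For every bracketing and all weights,*

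$$\frac1{c(\tau,\alpha)}=\sup\{Q/D:\ \ell_v>0\text{ for all }v\}.$$

**Proof.** The inequality $\le$ follows from (3.1), by continuity if some $\ell_v$ vanish. For the converse, apply (1.1) to the points of Lemma 3.1 and let $R\to\infty$. This gives $c(\tau,\alpha)Q\le D$. ∎

**Lemma 3.3.** *We have $W\le Q\le2W$, and $Q=W$ for the nested bracketing.*

**Proof.** First, $Q\le\frac12\sum_{i,j}\alpha_i\alpha_j(\rho_i+\rho_j)^2\le2W$. Next, let $\mu_v$ be the weighted mean of $\rho(v,i)$ over the leaves below $v$. Expanding the squares gives

$$W_v=aW_{v'}+bW_{v''}+ab\,[\ell^2+2\ell(\mu_{v'}+\mu_{v''})],\tag{3.2}$$

$$Q_v=a^2Q_{v'}+b^2Q_{v''}+ab\,[W_{v'}+W_{v''}+\ell^2+2\ell(\mu_{v'}+\mu_{v''})+2\mu_{v'}\mu_{v''}].$$

Hence

$$Q_v-W_v=a^2(Q_{v'}-W_{v'})+b^2(Q_{v''}-W_{v''})+2ab\,\mu_{v'}\mu_{v''}.$$

The last term is nonnegative, and it vanishes if a child is a leaf. Induction completes the proof. ∎

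The next lemma is an inequality of Hardy type. We prove it by induction on an auxiliary quadratic bound, in the manner of Burkholder's method [15].

**Lemma 3.4.** *Let $s=s(\tau)$, $\eta=\frac23\min_i\alpha_i$ and $L=\log_2n$. Then*

*(i) $\displaystyle\frac1{6s+3}\sum_i\alpha_i(h+\rho_i)^2\le\frac{h^2}3+(1-\eta)D$ for all $h\ge0$;*

*(ii) $W\le(L+8\sqrt L+1)D$.*

**Proof.** Write $A(x,y)=\frac ax(h+b\ell)^2+\frac by(h+a\ell)^2$. Direct expansion shows that

$$h^2+(x-(x-1)b)\,ab\ell^2-a(h+b\ell)^2-\frac{x-1}{x+3}\,b(h+a\ell)^2=\frac b{x+3}\bigl(2h-(x+1)a\ell\bigr)^2 .$$

For $x\ge3$ we have $\frac x{x+6}\le\frac{x-1}{x+3}$. Dividing the identity by $x$, we obtain

$$A(x,y)\le\frac{h^2}x+\Bigl(1-\frac23b\Bigr)ab\ell^2\qquad(x\ge3,\ y\ge x+6).\tag{3.3}$$

Given $C>0$, say that $v$ has property $P(x)$ if

$$\frac1C\sum_{i\text{ below }v}\frac{\alpha_i}{w_v}(h+\rho(v,i))^2\le\frac{h^2}x+(1-\eta)D_v\quad\text{for all }h\ge0.\tag{3.4}$$

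Every leaf has $P(C)$, and $P(x)$ implies $P(x')$ for $0<x'\le x$. If $v'$ has $P(x)$ and $v''$ has $P(y)$, the left side of (3.4) is at most

$$A(x,y)+(1-\eta)(aD_{v'}+bD_{v''}).$$

Now $D_v=aD_{v'}+bD_{v''}+ab\ell^2$ and $\frac23b\ge\eta$. So, by (3.3), $v$ has $P(x)$ whenever $x\ge3$ and $y\ge x+6$.

(i) Take $C=6s+3$. Name the children so that $s(v')\le s(v)$ and $s(v'')\le s(v)-1$. By induction, each $v$ has $P(C-6s(v))$. In particular, the root has $P(3)$.

(ii) Use the same property with $\eta$ replaced by 0. Put $\varepsilon=4/\sqrt L$ and $C=L+8\sqrt L+1$. If $n_v$ is the number of leaves below $v$, put

$$x_v=C-(1+\varepsilon)\log_2n_v\ \ge\ 1+16/\varepsilon\ \ge\ 5.$$

We show by induction that $v$ has $P(x_v)$. Name the children so that $x=x_{v'}\le y=x_{v''}$. If $y\ge x+6$, then $v$ has $P(x)$, and $x\ge x_v$.

Otherwise, let $M=ax+by$ and $N=bx+ay$, so that $MN=xy+ab(y-x)^2$. The quadratic $A(x,y)-ab\ell^2$ is strictly concave in $\ell$. Its maximum is $h^2/u$, where

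$$u=\frac{xy-M}{N-1+4ab}=M-ab\,\frac{4M+(y-x)^2}{N-1+4ab}.$$

Thus $v$ has $P(u)$. Since $M\le N+6$, the last fraction is at most $4+64/(N-1)\le4(1+\varepsilon)$. Lemma 2.3 and the concavity of the logarithm give

$$u\ge C-(1+\varepsilon)\Bigl(a\log_2\frac{n_{v'}}a+b\log_2\frac{n_{v''}}b\Bigr)\ge x_v .$$

Taking $h=0$ at the root proves (ii). ∎

**Theorem 3.5.** *For nested brackets, the following statements hold.*

*(i) Inequality (1.1) holds with $c=1/9$ in every CAT(0) space, for all $n$ and all weights.*

*(ii) No larger constant works for all $n$ and all weights, either in the class of $\mathbb R$-trees or in the hyperbolic plane.*

*(iii) For $n=3$,*

$$c(\tau,\alpha)=\frac{\alpha_1+\alpha_2}{\alpha_1+\alpha_2+2\sqrt{\alpha_1\alpha_2\alpha_3}},\qquad c(\tau)=\frac12 .$$

*(iv) In every CAT(0) space, $\delta(r)\ge\alpha_1\sum_{j\ge2}\alpha_jd^2(p_1,p_j)$.*

**Proof.** Lemmas 3.3 and 3.4(i) give $Q=W\le9D$. With (3.1), this proves (i).

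For (iii), let $\ell_j=\ell_{v_j}$. By (3.2),

$$D=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\ell_2^2+(\alpha_1+\alpha_2)\alpha_3\ell_3^2,\qquad W=D+\frac{4\alpha_1\alpha_2\alpha_3}{\alpha_1+\alpha_2}\ell_2\ell_3 .$$

The minimum of $D/(\ell_2\ell_3)$ is $2\sqrt{\alpha_1\alpha_2\alpha_3}$, so Theorem 3.2 gives the formula. Its value is at least $1/(1+\sqrt{\alpha_3})$, with equality when $\alpha_1=\alpha_2$. Hence $c(\tau)=1/2$.

For (iv), put $g=\rho(1,\cdot)$. At each inner vertex, $g(v'')-g(v')=\ell$ and $g(v)=ag(v')+bg(v'')$. Therefore

$$D=\sum_i\alpha_ig(i)^2-g(o)^2=\sum_{i<j}\alpha_i\alpha_j(g(i)-g(j))^2.\tag{3.5}$$

Keep the terms with $i=1$ and apply (3.1).

For (ii), fix $\xi\in(0,1)$. Choose the weights so that $a_{v_j}=\xi^2$, and let $\ell_{v_j}=\xi^{j-n}$. Then $w_{v_j}=\xi^{2(n-j)}$ and $D=(n-1)\xi^2(1-\xi^2)$. For $j\ge2$, summing a geometric series gives

$$\alpha_j\rho_j^2=\xi^2(1-\xi^2)\bigl[1+2\xi-(1+\xi)\xi^{n-j}\bigr]^2 .$$

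So $\liminf_{n\to\infty}W/D\ge(1+2\xi)^2$. Letting $\xi\to1$, we conclude that, for nested brackets,

$$\sup_{n,\ \alpha,\ \ell>0}W/D=9.\tag{3.6}$$

Now take $X=(\tau,\rho)$, $p_i=i$ and $r=p_1$. By (3.5), inequality (1.1) reads $cQ\le D$. Since $Q=W$, (3.6) forces $c\le1/9$.

In the hyperbolic plane, take a unit-speed line $\gamma$ and put $x_{v_j}=\gamma(Rg(v_j))$. For $j\ge2$, place $x_j$ at height $R\rho(v_j,j)$ on the perpendicular at $x_{v_j}$, always on the same side. Points at heights $h,h'$ whose feet are at distance $l$ satisfy

$$\cosh d=\cosh h\cosh h'\cosh l-\sinh h\sinh h'.$$

Hence $d(x_u,x_v)=R\rho(u,v)+o(R)$ as $R\to\infty$. Lemma 2.1(i) then gives $d(ax_{v'}\oplus bx_{v''},x_v)=o(R)$. Taking $p_i=x_i$, we get $d(m,x_o)=o(R)$ by Lemma 2.1(ii) and induction. Divide (1.1), with $r=p_1$, by $R^2$. In the limit we obtain $cQ\le D$ again. ∎

We next turn to arbitrary brackets.

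**Theorem 3.6.** *If $\tau$ has Strahler number $s$, then*

$$\max\{s,\,2s-4\}\le\frac1{c(\tau)}\le12s+6 .$$

*If $c_n$ is the minimum of $c(\tau)$ over bracketings of $n$ points and $L=\log_2n$, then*

$$2\lfloor L\rfloor-4\le\frac1{c_n}\le2L+16\sqrt L+2 .$$

**Proof.** The upper bounds follow from Theorem 3.2 and Lemmas 3.3 and 3.4.

For $B_s$, take equal weights and all $\ell_v=2$. Every edge has length 1, so

$$D=s,\qquad W=s^2,\qquad Q=2\sum_{j\ge1}2^{-j}(s+1-j)_+^2\ge2(s-1)^2.\tag{3.7}$$

The last step is Jensen's inequality, since $\sum_jj2^{-j}=2$. Together with $Q\ge W$, this gives $1/c(B_s)\ge\max\{s,2s-4\}$.

Deleting a term from a bracketing cannot decrease its constant: let the weight of that term tend to 0 in (1.1). By induction on Definition 2, a bracketing with Strahler number $s$ reduces to $B_s$ by such deletions. Also, some bracketing of $n$ points reduces to $B_{\lfloor L\rfloor}$. Both lower bounds follow. ∎

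The cones behind these lower bounds cannot be replaced by trees. Our proof of this adapts the Azéma–Yor function [16] associated with Doob's maximal inequality. Naor, Peres, Schramm and Sheffield [17] earlier used maximal inequalities to control distances in trees.

**Theorem 3.7.** *In an $\mathbb R$-tree, (1.1) holds with $c=1/9$ for every bracketing and all weights.*

**Proof.** Put $g=d(r,\cdot)$, $g_0=g(m)$ and $\Phi(x,y)=x^2-2xy$. In an $\mathbb R$-tree,

$$d(p,q)=g(p)+g(q)-2\min_{[p,q]}g.\tag{3.8}$$

Let $\Gamma_i$ be the union of the segments $[m_u,m_v]$ over the edges on the path from $o$ to $i$, and let $I_i=\min_{\Gamma_i}g$. We claim that

$$\sum_i\alpha_i\Phi(x\wedge I_i,\,g(p_i))\le\Phi(x,g_0)\qquad(0\le x\le g_0).\tag{3.9}$$

Consider a segment $[p,q]$. Let $0\le x\le g(p)$ and $x'=x\wedge\min_{[p,q]}g$. Then

$$\Phi(x',g(q))-\Phi(x,g(p))\le2x\,d(p,q).\tag{3.10}$$

If $x'=x$, this holds because $g$ is 1-Lipschitz. If $x'<x$, then by (3.8) the right side minus the left side equals

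$$x^2-4xx'-x'^2+2g(q)(x+x')\ge(x-x')^2.$$

Moreover, if $p\in[r,q]$, the left side of (3.10) equals $-2x\,d(p,q)$.

The point $m_v$ lies on $[r,m_{v'}]$ or on $[r,m_{v''}]$. Apply the two estimates to the segments from $m_v$ to its children, and average with weights $a,b$. The terms $\pm2xab\ell$ cancel. Repeating this from the root downwards, with $x$ replaced by $x'$ at each step, proves (3.9).

Let $(Y,I)$ equal $(g(p_i),I_i)$ with probability $\alpha_i$, and let $(Y',I')$ be an independent copy. Put $U=g_0-I\ge0$, $V=Y-g_0$ and $e=\mathbb EV$. Convexity of $g$ gives $e\ge0$, and

$$\delta(r)=\mathbb EV^2+2g_0e.$$

Write $\Sigma=\sum_{i<j}\alpha_i\alpha_jd^2(p_i,p_j)$. Since $[p_i,p_j]\subset\Gamma_i\cup\Gamma_j$, (3.8) gives

$$2\Sigma\le\mathbb E\bigl(Y+Y'-2(I\wedge I')\bigr)^2=\mathbb E(Y+Y')^2+4\,\mathbb E\,\Phi(I\wedge I',Y).$$

By (3.9) with $x=I'$, the last expectation is at most $\mathbb EU^2-g_0^2$. Hence

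$$\Sigma\le\delta(r)+2g_0e+e^2+2\,\mathbb EU^2 .$$

By (3.9) with $x=g_0$,

$$\mathbb EU^2\le2g_0e-2\,\mathbb E(UV)\le2g_0e+\tfrac12\mathbb EU^2+2\,\mathbb EV_-^2 .$$

So $\mathbb EU^2\le4g_0e+4\,\mathbb EV_-^2$. Also $e^2\le\mathbb EV_+^2$, because $0\le e\le\mathbb EV_+$. Therefore

$$\Sigma\le\delta(r)+10g_0e+\mathbb EV_+^2+8\,\mathbb EV_-^2\le9\,\delta(r).\qquad∎$$

We now apply these estimates. Let $E$, $f$ and $\lambda$ be as in Lemma 2.4, and let $S_1,\dots,S_n:E\to CB(E)$. Fix $\tau$ and $\alpha$. Starting from $q_1\in E$, consider

$$\begin{cases}z_t=J_\lambda q_t,\qquad y_{t,i}\in S_iz_t,\\ u_t=\bigoplus_\tau\alpha_iy_{t,i},\\ q_{t+1}=(1-\sigma_t)z_t\oplus\sigma_tu_t.\end{cases}\tag{3.11}$$

In the *inner version* of (3.11), $q_{t+1}$ is instead the nested combination of $z_t,y_{t,1},\dots,y_{t,n}$, in this order, with weights $1-\sigma_t,\sigma_t\alpha_1,\dots,\sigma_t\alpha_n$. The two versions coincide in a Hilbert space.

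**Theorem 3.8.** *Suppose that $\Omega=\arg\min f\cap\bigcap_iF(S_i)\ne\emptyset$, and that each $S_i$ is demiclosed and $k$-demicontractive relative to $\Omega$. Let $\varepsilon>0$. Then $\{q_t\}$ Δ-converges to a point of $\Omega$ in each of the following cases:*

*(i) it is generated by (3.11), with $k\le1/(6s(\tau)+3)$ and $\varepsilon\le\sigma_t\le\frac23-\varepsilon$;*

*(ii) it is generated by the inner version, with $k<1$ and $\varepsilon\le\sigma_t\le1-k-\varepsilon$.*

*For nested $\tau$, the condition on $k$ in (i) is $k\le1/9$.*

**Proof.** Let $x\in\Omega$. In case (i), put $h_t=d(z_t,u_t)$, and let $D^{(t)}$ and $\rho_i^{(t)}$ be formed from the points $y_{t,i}$. We have $d(z_t,y_{t,i})\le h_t+\rho^{(t)}_i$. By (3.1) and Lemma 3.4(i),

$$d^2(u_t,x)\le d^2(z_t,x)+k\sum_i\alpha_i(h_t+\rho_i^{(t)})^2-D^{(t)}\le d^2(z_t,x)+\tfrac13h_t^2-\eta D^{(t)}.$$

Lemmas 2.1(i) and 2.4 now give

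$$d^2(q_{t+1},x)\le d^2(q_t,x)-d^2(q_t,z_t)-\sigma_t(\tfrac23-\sigma_t)h_t^2-\sigma_t\eta D^{(t)}.$$

Thus $h_t\to0$ and $D^{(t)}\to0$. Since the weights are fixed, $\rho_i^{(t)}\to0$ as well.

In case (ii), Theorem 3.5(iv) and Lemma 2.4 give

$$d^2(q_{t+1},x)\le d^2(q_t,x)-d^2(q_t,z_t)-\sigma_t(1-k-\sigma_t)\sum_i\alpha_id^2(z_t,y_{t,i}).$$

In both cases, $d(q_t,x)$ is nonincreasing, $d(q_t,z_t)\to0$, and $d(z_t,y_{t,i})\to0$ for every $i$. If a subsequence of $\{q_t\}$ Δ-converges to $q$, so does the corresponding subsequence of $\{z_t\}$. Demiclosedness of $J_\lambda$ and of the $S_i$ gives $q\in\Omega$. Lemma 2.5 completes the proof. ∎

**Theorem 3.9.** *Let $0<k<1$, and consider one of the following cases:*

*(a) $k>1/9$, and $\tau$ is nested, with suitable $n$ and weights;*

*(b) $k>1/2$ and $n=3$, with suitable weights;*

*(c) $k>1/s$ and $\tau=B_s$, with equal weights.*

*Then there are a compact CAT(0) space $E$, a point $r\in E$, continuous single-valued $k$-demicontractive mappings $S_i:E\to E$ with $F(S_i)=\{r\}$, and a closed ball $K\not\ni r$ of positive radius, with the following property. For $f=0$ and any $\sigma_t\in[0,1]$, every sequence (3.11) that starts in $K$ stays in $K$. In particular, it does not Δ-converge to the only solution $r$.*

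**Proof.** By (3.6), the proof of Theorem 3.5(iii), or (3.7), respectively, we can choose the data and $\ell>0$ so that $k_1=D/W<k$. Apply Lemma 3.1 with $\varphi_i=k_1\rho_i^2$. Then $d^2(m,r)=R^2+k_1W-D=R^2$. Since $d(m,p_i)\to\rho_i>0$, we may fix $R$ so large that

$$d^2(p_i,r)<d^2(m,r)+k\,d^2(m,p_i)\qquad\text{for all }i.\tag{3.12}$$

Let $E$ be a closed ball about $r$ containing all the $p_i$. For $\beta\in[0,1]$, write $p_i(\beta)=(1-\beta)r\oplus\beta p_i$ and

$$\psi_i(q,\beta)=d^2(p_i(\beta),r)-d^2(q,r)-k\,d^2(q,p_i(\beta)).$$

By (2.1), $\psi_i(m,\cdot)$ is a quadratic with leading coefficient $(1-k)d^2(p_i,r)>0$. It is negative at 0, and at 1 by (3.12), hence on all of $[0,1]$. By compactness, there is $\varepsilon\in(0,R/2)$ such that $\psi_i(q,\beta)<0$ for all $i$ and $\beta$ whenever $d(q,m)\le2\varepsilon$.

Let $K=\{q\in E:d(q,m)\le\varepsilon\}$. Choose a continuous $\chi:E\to[0,1]$ equal to 1 on $K$ and to 0 where $d(q,m)\ge2\varepsilon$. Define $S_iq=p_i(\chi(q))$.

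Where $d(q,m)\le2\varepsilon$, the demicontractive inequality relative to $r$ holds strictly, so $q$ is not fixed. Elsewhere $S_iq=r$. Thus $S_i$ is $k$-demicontractive and $F(S_i)=\{r\}$.

Finally, $J_\lambda$ is the identity. If $q_t\in K$, then $y_{t,i}=p_i$ and $u_t=m$, so $q_{t+1}\in[q_t,m]\subset K$. In a compact space, Δ-convergence is ordinary convergence, so the sequence cannot Δ-converge to $r$. ∎

These mappings are demiclosed, being continuous on a compact space. Hence the bound $k\le1/9$ in Theorem 3.8(i) is optimal for nested brackets.

Every bracketing of three points is nested, up to relabelling. Theorem 3.5(iii) therefore gives the correct form of the inequality used in [3].

**Corollary 3.10.** *Let $\alpha,\beta,\gamma>0$ have sum 1. In a CAT(0) space, for any of the three bracketings,*

$$\begin{aligned}d^2(\alpha p\oplus\beta q\oplus\gamma z,\,r)\le{}&\alpha d^2(p,r)+\beta d^2(q,r)+\gamma d^2(z,r)\\&-\tfrac12\bigl[\alpha\beta d^2(p,q)+\alpha\gamma d^2(p,z)+\beta\gamma d^2(q,z)\bigr].\end{aligned}$$

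*No factor larger than $1/2$ works for all weights and spaces.*

The proof of [3, Theorem 3.1] uses the bracketed sum only to show that its terms tend to zero. Those steps become valid once the factor $1/2$ is inserted.

## 4. Conclusion

Theorem 3.2 gives the best constant in (1.1) for every bracketing and all weights. Theorems 3.5–3.7 replace the constant of order $1/n$ that follows directly from [8] by the sharp value $1/9$ for nested brackets and for $\mathbb R$-trees, and by the sharp asymptotic value $1/(2\log_2n)$ in general. They also correct Lemma 2.6 of [3]. Theorems 3.8 and 3.9 show that the position of the brackets can decide whether an algorithm converges. We do not know whether Theorem 3.7 remains true in the hyperbolic plane.
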